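# Tight Gradient Complexity of Convex Unlearning for Every Dimension, Smoothness and Batch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the number of gradient evaluations needed to delete $k$ of $n$ training points from a convex model with excess risk $\alpha$. For Lipschitz losses with smoothness $\beta\in[1,\infty]$ in dimension $d\gtrsim\log n$, exact unlearning costs

$$\tilde\Theta\Big(\frac{k}{n\alpha^2}\sqrt m\,\min\{\beta,\sqrt m\}\Big),\qquad m=\min\Big\{d,\ \frac1{\alpha^{2}},\ \frac nk\Big\}.$$

The lower bound allows unlimited memory and polynomially many gradient evaluations during training. It also gives a threshold for approximate unlearning, which is free for batches below about $n\alpha/\sqrt d+n\alpha^2$ and as expensive as exact unlearning above that size. The matching algorithm aggregates stale gradient snapshots at several resolutions and injects Gaussian noise, so that most snapshots survive a deletion.

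## 1 Introduction

We study machine unlearning for the stochastic convex optimization problem

$$\min_{x\in W}\ F(x)=\mathbb E_{f\sim P}\,f(x),\tag{1}$$

where $W\subset\mathbb R^d$ is convex and each of the $n$ training records is a convex loss $f$. When records are deleted, the model must be replaced by one distributed as if they had never been present. Retraining to excess risk $\alpha$ takes $O(\alpha^{-2})$ gradient evaluations, which is $O(n)$ at the optimal risk $\alpha\asymp n^{-1/2}$.

Ullah et al. (2021) showed that noisy gradient methods can often avoid retraining. Ullah and Arora (2023) raised the question of the gradient complexity of unlearning for (1) and gave the best general bounds we know. At the optimal risk, they need $\tilde O(\sqrt{dn})$ evaluations per deletion for smooth losses and obtain no saving for nonsmooth ones. Two obstacles have kept the question open.

- Lower bounds based on stability show how often the model must change, but say nothing about the cost of a change. A scheme could prepare for future deletions during training and then answer them from memory.
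- The upper bounds charge a full retraining whenever the model changes, because all gradients evaluated after the first altered iterate are discarded.

**Contributions.** Our starting point is Aggregated Gradient Langevin Dynamics (Zhang et al. 2019). That sampler combines a table of stale component gradients, a small fresh correction and Gaussian noise. Its analysis tolerates a biased gradient estimate by bounding the error through the movement of the iterate since the snapshots were taken. Staleness is useful for unlearning, since an early iterate depends only weakly on each record, and snapshots taken there rarely need replacing. We determine how much can be saved in this way.

- We prove a lower bound for all unlearning schemes, in every dimension above logarithmic and for all smoothness levels, accuracies and batch sizes. In the hard instance, a deletion moves the solution into a small region that no query made during training can locate.
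- We give an exact scheme, Aggregated Gradient Unlearning (AGU), which matches the lower bound for all batch sizes simultaneously.
- We locate, up to logarithmic factors, the batch size beyond which approximate unlearning has no advantage over exact unlearning.

At $\alpha\asymp n^{-1/2}$, the cost of exact unlearning is as follows.

| Losses | Previous, $k=1$ | This paper, $k=1$ | This paper, any $k\le n/2$ |
|---|---|---|---|
| Smooth, $\beta=O(1)$ | $\tilde O(\min\{\sqrt{dn},n\})$ | $\tilde\Theta(\min\{\sqrt d,\sqrt n\})$ | $\tilde\Theta(\min\{k\sqrt d,\sqrt{kn}\})$ |
| Nonsmooth | $O(n)$ | $\tilde\Theta(\min\{d,n\})$ | $\tilde\Theta(\min\{kd,n\})$ |

**Notation.** Norms are Euclidean and $y_+=\max\{y,0\}$. The symbols $c,C,\lesssim$ refer to absolute constants, and $\tilde O,\tilde\Theta$ hide logarithmic factors. We write $x^*$ for a solution of (1), $\Delta(x)=F(x)-F(x^*)$, and $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$.

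## 2 Preliminaries

### 2.1 Losses and Oracle

The domain $W$ is compact and convex, has diameter at most $1$, and contains a fixed point $x_\circ$.

**Assumption 1.** Each loss $f:\mathbb R^d\to\mathbb R$ is convex, satisfies $\|\nabla f\|\le1$ on $W$, and has a $\beta$-Lipschitz gradient, where $\beta\in[1,\infty]$. If $\beta=\infty$, no smoothness is required and $\nabla f$ is a fixed measurable choice of subgradient.

We put $\nabla F=\mathbb E\nabla f$. For $G$-Lipschitz, $H$-smooth losses on a domain of diameter $D$, rescaling gives $\beta=\max\{1,HD/G\}$, with risk measured in units of $GD$.

Losses are accessed only through an oracle that returns $f(x)$ and $\nabla f(x)$ for a chosen record and a chosen $x\in\mathbb R^d$. As in Ullah and Arora (2023), we count oracle calls and no other computation.

### 2.2 Exact and Approximate Unlearning

A scheme has two randomized procedures. Train maps a dataset $S$ to a state, which includes a model in $W$. Delete maps a state and a batch $U\subset S$ to a new state. Batches may depend on the data but not on the scheme's randomness. All datasets have between $n/2$ and $n$ records.

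- The scheme is **$\alpha$-accurate** if, for every $P$, the model $x$ trained on i.i.d. records satisfies $\mathbb E\Delta(x)\le\alpha$.
- It is **exact** if $\mathrm{Delete}(\mathrm{Train}(S),U)$ and $\mathrm{Train}(S\setminus U)$ have the same law, as entire states, for all $S$ and $U$.
- It is **$(\varepsilon,\delta)$-approximate** if the corresponding models $x_{\rm del}$ and $x_{\rm re}$ satisfy $\Pr(x_{\rm del}\in E)\le e^\varepsilon\Pr(x_{\rm re}\in E)+\delta$ for all $S$, $U$ and measurable $E$. The rest of the state is unrestricted.

The **training cost** and the **deletion cost** $Q(k)$ are the expected numbers of oracle calls made by Train and Delete, maximized over $S$ and over $|U|=k$. Our bounds are stated in terms of

$$m=\min\Big\{d,\frac1{\alpha^2},\frac nk\Big\},\qquad Q^*(k)=\frac{k\sqrt m\min\{\beta,\sqrt m\}}{n\alpha^2},\qquad k_*=\frac{n\alpha}{\sqrt d}+n\alpha^2 .$$

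## 3 Aggregated Gradient Unlearning

AGU runs in stages $s=0,\dots,K$, each of which halves the bound on the risk. It has three steps.

1. **Snapshot-Aggregating** sums gradients stored at iterates of earlier stages and adds Gaussian noise.
2. **Iterate-Searching** runs a short online optimization, correcting the aggregate with one fresh record per iteration.
3. **Snapshot-Repairing** recomputes, after a deletion, only what has become invalid.

Let $\ell=\lceil\log_2(25/\alpha^2)\rceil$, let $C_0$ be a large absolute constant, and put

$$b=\Big\lceil\min\Big\{25\alpha^{-2},\ \big(C_0\ell^2\min\{\beta,\ell^3\sqrt d\}\big)^2\Big\}\Big\rceil,\quad n_s=4^sb,\quad T_s=2^sb,\quad \sigma_s=(dn_s)^{-1/2}.$$

Let $K\ge0$ be the least integer with $n_K\ge25\alpha^{-2}$. Then $K\le\ell$ and $n_K\le100\alpha^{-2}$.

For $0\le j\le s\le K$, create a block $I_{s,j}$ of $2^{-j}n_s$ slots. The blocks are disjoint, $|I_{s,s}|=T_s$, and there are $N\le270\alpha^{-2}$ slots in total. Slot $i$ holds a record $f_i$ and a seed $u_i\in(0,1]$.

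> **Algorithm 1: Train**
>
> 1. Fill the slots with distinct, uniformly random records and independent uniform seeds.
> 2. Run Iterate-Searching for stage $0$.
> 3. For $s=1,\dots,K$, run Snapshot-Aggregating and then Iterate-Searching.
> 4. Output the average iterate of stage $K$. Store the slots, table entries, aggregates and iterates.

### 3.1 The Snapshot-Aggregating Step

Let $x^j_1,\dots,x^j_{T_j}$ be the iterates of stage $j$. The level-$j$ snapshot point of slot $i$ is $y_i^j=x^j_{\lceil u_iT_j\rceil}$. For $i\in I_{s,j}$ with $j<s$, the table stores

$$c_i=\nabla f_i(y_i^j)-\nabla f_i(y_i^{j-1}),$$

where the second term is omitted if $j=0$. The aggregate and its noisy version are

$$h_s=\sum_{j<s}\frac1{|I_{s,j}|}\sum_{i\in I_{s,j}}c_i,\qquad g_s\sim\mathcal N(h_s,\sigma_s^2I).\tag{2}$$

### 3.2 The Iterate-Searching Step

At iteration $t$ of stage $s$, let $i$ be the $t$-th slot of $I_{s,s}$ and compute

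$$v_t=g_s+\nabla f_i(x_t^s)-\nabla f_i(y_i^{s-1}).\tag{3}$$

Stage $0$ instead uses $v_t=\nabla f_i(x^0_t)$ and runs projected gradient descent from $x_\circ$ with step size $b^{-1/2}$. Later stages use one of two modes.

**Smooth mode** ($\beta\le\ell^3\sqrt d$). Run projected gradient descent from $x_\circ$ with step size $1/(32\beta)$.

**Nonsmooth mode** ($\beta>\ell^3\sqrt d$). Let $\phi(y)=y-|y|/100$, $V=\|g_s\|+2$ and $\eta=c_1\sqrt d/V$, where $c_1$ is a small absolute constant. The iterate $x_t^s$ is the mean of the log-concave density on $W$

$$\pi_t(x)\propto\exp\Big(-\frac d2\|x-x_\circ\|^2+\eta\sum_{t'<t}\phi\big(\langle v_{t'},x^s_{t'}-x\rangle\big)\Big).\tag{4}$$

This mean requires no oracle calls.

### 3.3 The Snapshot-Repairing Step

> **Algorithm 2: Delete**
>
> 1. Refill the slots of deleted records with distinct, uniformly random, unused retained records. Keep all seeds.
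> 2. For $s=0,1,\dots,K$, until a break occurs:
>    - If $s\ge1$, recompute $c_i$ for the refilled slots of this stage, obtaining $h_s'$. Keep $g_s$ with probability $\min\{1,p'(g_s)/p(g_s)\}$, where $p$ and $p'$ are the densities of $\mathcal N(h_s,\sigma_s^2I)$ and $\mathcal N(h_s',\sigma_s^2I)$. Otherwise reflect $g_s$ in the hyperplane bisecting $h_s$ and $h_s'$.
>    - Declare a *break* if $g_s$ was reflected or $I_{s,s}$ contains a refilled slot.
> 3. After a break at stage $s$, rerun its Iterate-Searching step, and rerun all later stages with fresh noise. Reuse each table entry whose level is $j<s$ and whose slot was not refilled.

A break at stage $s$ has probability roughly proportional to $2^s$ and cost proportional to $2^{-s}$. Frequent repairs are therefore cheap.

## 4 Theoretical Analysis

We first state the guarantee for AGU and then show that it cannot be improved. All proofs are in the Appendix.

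### 4.1 Analysis of AGU

**Theorem 1.** Let $\alpha\in(0,1)$ and $n\ge540\alpha^{-2}$. Under Assumption 1, AGU is exact and $\alpha$-accurate, has training cost $O(\alpha^{-2})$, and satisfies

$$Q(k)\le C\ell^{11}Q^*(k)\qquad\text{for all }1\le k\le n/2 .$$

Deleting $k$ records changes its model with probability at most $C\ell^5k/k_*$.

**Remark 1.** The whole state has the law of a freshly trained one, so the guarantees also hold along a sequence of batches. The last statement shows that returning the old model is $(0,\delta)$-approximate when $k\le c\delta k_*/\ell^5$, at no oracle cost.

### 4.2 Lower Bound for Approximate Unlearning

Fix a training budget $Q_0\ge1$ and put $r=\lceil128\ln(2000Q_0)\rceil$.

**Theorem 2.** Let $d\ge r+1$ and $Crk_*\le k\le n/2$. There is a box $W$ on which every $\alpha$-accurate, $(1,1/10)$-approximate scheme with training cost at most $Q_0$ has

$$Q(k)\ge c\,r^{-3/2}Q^*(k).$$

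This holds even if Delete may query the deleted records.

The instance consists of many small gadgets. Each has an $r$-bit key, which can be learned from the data, and a secret bit, which affects the oracle only at points correlated with the key. In one gadget, the records to be deleted mask the key perfectly, so training learns essentially nothing about its secret.

Ignoring that gadget would barely affect the risk. A retrained model, however, does not know which gadget was masked and usually gets its secret right. Delete must do the same, and this requires many new queries.

### 4.3 Extension to Exact Unlearning of Small Batches

**Theorem 3.** Let $d\ge r+1$, $\alpha\le c/\sqrt r$ and $1\le k\le n/2$. There is a box $W$ on which every $\alpha$-accurate exact scheme with training cost at most $Q_0$ has

$$Q(k)\ge c\,r^{-5/2}Q^*(k).$$

**Remark 2.** For polynomial $Q_0$, we have $r=O(\log n)$. Exact unlearning then has complexity $\tilde\Theta(Q^*(k))$ at every batch size. Approximate unlearning has cost zero below $k_*$ and $\tilde\Theta(Q^*(k))$ above it, apart from a polylogarithmic window. In particular, for nonsmooth losses, retraining is a nearly optimal exact scheme once $k\ge n/\min\{d,\alpha^{-2}\}$.

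## 5 Related Work

Ginart et al. (2019) studied exact deletion for clustering. Ullah et al. (2021) introduced total variation stability and coupling-based deletion for convex problems, and proved accuracy lower bounds for stable algorithms. Ullah and Arora (2023) obtained risk $\tilde O(n^{-1/2}+\sqrt d/(n\rho))$ for smooth losses and $\tilde O(n^{-1/2}+d^{1/4}/\sqrt{n\rho})$ for nonsmooth losses, at deletion cost $\tilde O(\rho n)$. We take the keep-or-reflect step from these two papers. Maintaining a random subsample under deletions also appears in Neel et al. (2021).

For approximate unlearning, Sekhari et al. (2021) and Huang and Canonne (2023) studied how many deletions a private learner tolerates without an update. That regime corresponds to the term $n\alpha/\sqrt d$ in $k_*$. Van Waerebeke et al. (2025) bounded the computation needed for strongly convex objectives without access to the deleted data. Regehr et al. (2026) studied the optimal risk for smooth strongly convex losses, and Radić et al. (2026) proved memorization lower bounds for deletion without retained data. Theorems 2 and 3 bound oracle calls when both memory and access to the data are unrestricted.

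The estimator (3) and the injected noise follow Zhang et al. (2019), who build on SVRG and SAGA (Johnson and Zhang 2013; Defazio et al. 2014). The telescoping sum (2) is related to multilevel Monte Carlo (Giles 2008) and nested variance reduction (Zhou et al. 2018).

Our nonsmooth analysis adapts accuracy certificates (Nemirovski et al. 2010), the surrogate losses of MetaGrad (van Erven and Koolen 2016), and PAC-Bayesian chaining (Audibert and Bousquet 2007). Regret bounds resembling Lemma 2 arise in online inverse optimization (Sakaue et al. 2025). The lower bound uses hidden caps in the spirit of Feldman (2016) and biased coins as in Agarwal et al. (2012).

## 6 Conclusion and Future Work

We have characterized the gradient complexity of exact convex unlearning up to logarithmic factors, and identified when approximation stops helping. The results concern oracle calls: we have not optimized the logarithms or analyzed a numerical implementation of (4). The lower bound uses batches that depend on the data, so uniformly random deletions might be cheaper. Requests that adapt to released models are outside our model.

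## Appendix

Theorem 1 follows from Propositions 1–4 and the fact that training makes at most two calls per slot.

### A. Exactness and deletion cost

**Lemma 1.** The keep-or-reflect step maps $\mathcal N(h,\sigma^2I)$ to $\mathcal N(h',\sigma^2I)$. It reflects with probability at most $\|h-h'\|/(\sigma\sqrt{2\pi})$.

*Proof.* The kept mass has density $\min\{p,p'\}$. The reflection exchanges $p$ and $p'$, so it maps the remaining mass $(p-p')_+$ to $(p'-p)_+$. These two parts sum to $p'$. The reflected mass equals the total variation distance, which is $\Pr(|\mathcal N(0,1)|\le\|h-h'\|/(2\sigma))$. ∎

**Proposition 1.** AGU is exact.

*Proof.* The old assignment is uniform and the refill treats retained records symmetrically. The new assignment is therefore a uniform injection into $S\setminus U$, independent of the seeds.

Condition on both assignments and the seeds. The state produced by Train is a function of $(g_1,\dots,g_K)$, whose law is specified by the conditional laws (2). Every entry or iterate that Delete keeps has unchanged inputs. Thus the new state is the corresponding function of the new aggregates $(g_1',\dots,g_K')$.

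Condition further on the old and new aggregates and the coins of all stages before $s$. The old $g_s$ still has law $\mathcal N(h_s,\sigma_s^2I)$. Hence $g_s'\sim\mathcal N(h_s',\sigma_s^2I)$, by Lemma 1 if no break has occurred and by construction otherwise. Since $h_s'$ depends only on the new assignment, the seeds and $g_1',\dots,g_{s-1}'$, this is the law under retraining. ∎

**Proposition 2.** We have $Q(k)\lesssim\ell^{11}Q^*(k)$, and a break occurs with probability $O(\ell^5k/k_*)$.

*Proof.* Each slot is refilled with probability at most $2k/n$. Querying the refilled slots thus costs at most $4kN/n\lesssim Q^*(k)$ in expectation.

Let $P_s$ be the probability that the break occurs at stage $s$. If there was no earlier break, a refilled slot of $I_{s,j}$ with $j<s$ moves $h_s$ by at most $4/|I_{s,j}|$. Lemma 1 and the subadditivity of $\min\{1,\cdot\}$ give

$$P_s\le\frac{2k}n\Big(T_s+\sum_{j<s}\min\Big\{|I_{s,j}|,\frac2{\sigma_s}\Big\}\Big)\lesssim\ell^5\,\frac kn\sqrt{n_s\min\{d,n_s\}}.$$

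Here we used $T_s=\sqrt{bn_s}$ and $\sqrt b\lesssim\min\{\sqrt{n_s},\ell^5\sqrt d\}$. These bounds grow geometrically in $s$, so their sum is $O(\ell^5k/k_*)$.

A break at stage $s$ costs at most two calls for each slot of level $j\ge s$. This totals at most $6\cdot2^{-s}n_K=6n_K\sqrt{b/n_s}$. Since also $P_s\le1$, the expected contribution of stage $s$ is at most a constant times

$$\ell^5n_K\sqrt b\,\min\Big\{\frac1{\sqrt{n_s}},\ \frac kn\sqrt{n_s},\ \frac kn\sqrt d\Big\}\lesssim\ell^5\frac{k\sqrt{bm}}{n\alpha^2}.$$

The last inequality holds because $n_s\le100\alpha^{-2}$ and the smaller of the first two terms is at most $\sqrt{k/n}$.

Now sum over $s$ and use $\sqrt b\lesssim\ell^5\min\{\beta,\sqrt d,1/\alpha\}$. If this minimum is at most $\sqrt{n/k}$, it equals $\min\{\beta,\sqrt m\}$ and the claim follows. Otherwise $Q^*(k)=\alpha^{-2}$, and the claim follows from $Q(k)\le2N$. ∎

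### B. Accuracy in smooth mode

For an i.i.d. dataset, the slots are i.i.d. Define

$$\bar\Delta_s=\frac1{T_s}\sum_t\Delta(x_t^s),\qquad p_s(x)=\frac1{T_s}\sum_t\langle\nabla F(x_t^s),x_t^s-x\rangle,\qquad\Gamma_s=\sup_{x\in W}\,[p_s(x)-\Delta(x)].$$

Convexity gives $0\le\bar\Delta_s\le p_s(x^*)\le\Gamma_s\le1$, and the output has excess risk at most $\bar\Delta_K$. It suffices to prove $\mathbb E\bar\Delta_K\le5/\sqrt{n_K}$.

At stage $0$, the standard bound for projected gradient descent gives $\sum_t\langle v_t,x^0_t-x\rangle\le\sqrt b$ for all $x\in W$. The vectors $w_t=\nabla F(x_t^0)-v_t$ are martingale differences with $\mathbb E\|w_t\|^2\le1$. Therefore

$$\mathbb E\Gamma_0\le\frac1{\sqrt b}+\frac1b\,\mathbb E\sum_t\langle w_t,x_t^0-x_\circ\rangle+\frac1b\,\mathbb E\Big\|\sum_tw_t\Big\|\le\frac2{\sqrt b}.\tag{5}$$

This settles the case $K=0$ in both modes. From now on $K\ge1$, so $\sqrt b\ge C_0\ell^2\min\{\beta,\ell^3\sqrt d\}$.

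Given the earlier stages, the mean of (2) telescopes to $T_{s-1}^{-1}\sum_t\nabla F(x_t^{s-1})$. Let $\zeta$ be $g_s$ minus this mean. Write $\zeta=\sum_{j<s}\zeta_j$, where $\zeta_j$ is the error of block $I_{s,j}$ and $\zeta_0$ includes the Gaussian noise. These errors are conditionally independent and centered, and $\mathbb E\|\zeta_0\|^2\le2/n_s$.

Within stage $s$, write $x_t=x_t^s$, and let $\mathbb E_t$ condition on everything before iteration $t$, including $g_s$. Then $\mathbb E_tv_t=\nabla F(x_t)+\zeta$.

**Proposition 3.** In smooth mode, $e_s:=\mathbb E\bar\Delta_s\le5/\sqrt{n_s}$ for all $s\le K$.

*Proof.* We use induction, starting from (5). A convex $\beta$-smooth loss satisfies $\|\nabla f(y)-\nabla f(x^*)\|^2\le2\beta D_f(y,x^*)$. Optimality of $x^*$ gives $D_F(y,x^*)\le\Delta(y)$. Thus, for $y,y'\in W$,

$$\mathbb E_f\|\nabla f(y)-\nabla f(y')\|^2\le4\beta\big(\Delta(y)+\Delta(y')\big).\tag{6}$$

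By the induction hypothesis, and for $C_0\ge60$,

$$\mathbb E\|\zeta\|^2\le\frac2{n_s}+\sum_{j=1}^{s-1}\frac{2^j}{n_s}\,4\beta(e_j+e_{j-1})\le\frac{2+60\beta K/\sqrt b}{n_s}\le\frac3{n_s}.$$

Let $\eta=1/(32\beta)$ and $w_t=v_t-\mathbb E_tv_t$. Smoothness, convexity and the projection inequality give

$$\Delta(x_{t+1})\le\langle\nabla F(x_t),x_{t+1}-x^*\rangle+\tfrac\beta2\|x_{t+1}-x_t\|^2,$$

$$2\eta\langle v_t,x_{t+1}-x^*\rangle\le\|x_t-x^*\|^2-\|x_{t+1}-x^*\|^2-\|x_{t+1}-x_t\|^2 .$$

Combining these with Young's inequality yields

$$\Delta(x_{t+1})\le\frac{\|x_t-x^*\|^2-\|x_{t+1}-x^*\|^2}{2\eta}+\langle w_t,x^*-x_t\rangle+\eta\|w_t\|^2+\|\zeta\| .$$

By (6), $\mathbb E_t\|w_t\|^2\le4\beta(\Delta(x_t)+\bar\Delta_{s-1})$. Summing over $t$ and using $\Delta(x_1)\le1$, we obtain

$$e_s\le\frac{17\beta}{T_s}+\frac{e_s+e_{s-1}}8+\sqrt{\frac3{n_s}} .$$

Since $17\beta/T_s\le1/\sqrt{n_s}$ and $e_{s-1}\le10/\sqrt{n_s}$, it follows that $\sqrt{n_s}\,e_s\le\frac87(1+\frac54+\sqrt3)<5$. ∎

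### C. Accuracy in nonsmooth mode

Inequality (6) is no longer available. We replace it with two lemmas in which $\sqrt d$ plays the role of $\beta$. The first uses three classical facts.

- Affine images of log-concave laws are log-concave.
- A $d$-strongly log-concave law has covariance at most $I/d$ (Brascamp and Lieb 1976).
- A real log-concave variable $Y$ satisfies $\mathbb E|Y|^q\le(C_Bq\,\mathbb E|Y|)^q$ for $q\ge1$, with $C_B$ absolute (Borell 1974).

Densities are taken on the affine hull of $W$.

**Lemma 2.** If $\|v_t\|\le V$ for $t\le T$, the iterates defined by (4) satisfy

$$\sum_{t\le T}\phi(\langle v_t,x_t-x\rangle)\lesssim V\sqrt d\,\log(2T)\qquad\text{for all }x\in W.$$

*Proof.* Under $x\sim\pi_t$, the variable $Y=\langle v_t,x_t-x\rangle$ is centered and log-concave. Since $\phi$ is concave, $\pi_t$ is $d$-strongly log-concave. Hence $\mu:=\mathbb E|Y|\le V/\sqrt d$ and $\eta\mu\le c_1$. For small enough $c_1$,

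$$\mathbb Ee^{\eta\phi(Y)}\le1-\frac{\eta\mu}{100}+\sum_{q\ge2}(2eC_B\eta\mu)^q\le1 .$$

Let $\Phi(x)$ be the sum in the statement. Multiplying over $t$ gives $\int e^{\eta\Phi}d\pi_1\le1$.

The set $x+(W-x)/T$ has $\pi_1$-mass at least $e^{-d/2}T^{-d}$, and $\Phi\ge\Phi(x)-2V$ on it. Therefore $\Phi(x)\le2V+(d/2+d\ln T)/\eta$. ∎

**Lemma 3.** Let $a_1,\dots,a_T$ be an adapted sequence of random affine functions, with $\|\nabla a_t\|\le V$ and $|a_t|\le V$ on $W$. Let $\mathbb E_t$ condition on the history before $a_t$. Suppose $\psi$ is $2$-Lipschitz with $\psi(0)=0$, and let $\theta\in(0,1]$. There is a random variable $R\ge0$ with $\mathbb ER\lesssim V\sqrt d\log^3(2T)/\theta$ such that

$$\sum_t\big[\mathbb E_t\psi(a_t(x))-\psi(a_t(x))\big]\le\theta\sum_t\mathbb E_t|a_t(x)|+R\qquad\text{for all }x\in W.$$

*Proof.* By rescaling, assume that $V=1$ and $\psi$ is $1$-Lipschitz. Put

$$J=\lceil\log_2(2T)\rceil,\quad\delta_j=2^{-j},\quad\lambda=\sqrt{2\ln(2(J+1)T)},\quad\psi_j(y)=\psi\big(\operatorname{sign}(y)(|y|-2\delta_j)_+\big).$$

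For $1\le j\le J$, let $H_j(a;u,u')$ be $\psi_j(a(u))-\psi_{j-1}(a(u'))$, clipped to $[-9\delta_j,9\delta_j]$.

*Decomposition.* Fix $x\in W$ and an affine function $a$ satisfying the bounds. Draw independent $X_j\sim\mathcal N(x,(\delta_j/\lambda)^2I)$ for $0\le j\le J$, and evaluate $H_j$ at $(X_j,X_{j-1})$. With probability at least $1-1/T$, we have $|a(X_j)-a(x)|\le\delta_j$ for all $j$.

On this event, $\psi_j(a(X_j))$ is within $3\delta_j$ of $\psi(a(x))$, so no clipping occurs. It also vanishes whenever $|a(x)|\le\delta_j$, which includes $j=0$. Hence the $H_j$ sum to $\psi_J(a(X_J))$, and $H_j^2\le81\delta_j|a(x)|$. Using the clipping bound off this event,

$$\Big|\psi(a(x))-\sum_j\mathbb E_XH_j\Big|\le\frac{12}T,\qquad\mathbb E_XH_j^2\le81\delta_j\Big(|a(x)|+\frac1T\Big).\tag{7}$$

*Priors.* For $\rho>0$ and $x\in W$, the formula for Gaussian relative entropy and $\ln(1+y)\le\sqrt y$ give

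$$\mathrm{KL}\big(\mathcal N(x,\rho^2I)\,\big\|\,\mathcal N(x_\circ,(\rho^2+1/d)I)\big)\le\frac d2\ln\Big(1+\frac1{d\rho^2}\Big)\le\frac{\sqrt d}{2\rho}.$$

So there is a product prior $\Pi_j$, independent of $x$, relative to which the law of $(X_j,X_{j-1})$ has divergence at most $\lambda\sqrt d/\delta_j$.

*Concentration.* Let $\kappa_j=\theta/(81J\delta_j)$ and $H_{j,t}=H_j(a_t;u,u')$. Since $e^y\le1+y+y^2$ for $y\le1$, the variable

$$Z_j=\int\exp\Big(\kappa_j\sum_t(\mathbb E_tH_{j,t}-H_{j,t})-\kappa_j^2\sum_t\mathbb E_tH_{j,t}^2\Big)\,d\Pi_j(u,u')$$

has mean at most $1$. The Donsker–Varadhan inequality, (7) and $\ln Z_j\le Z_j$ give, for all $x$ simultaneously,

$$\mathbb E_X\sum_t(\mathbb E_tH_{j,t}-H_{j,t})\le\frac\theta J\Big(\sum_t\mathbb E_t|a_t(x)|+1\Big)+\frac{81J}\theta\big(\lambda\sqrt d+Z_j\big).$$

Sum over $j$ and apply the first bound in (7). This proves the lemma with $R=25+\frac{81J}\theta\sum_j(\lambda\sqrt d+Z_j)$. ∎

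**Proposition 4.** In nonsmooth mode, $\mathbb E\Gamma_s\le5/\sqrt{n_s}$ for all $s\le K$.

*Proof.* We again use induction from (5). Put $\Lambda=\ell^3\sqrt d$, so that $\sqrt b\ge C_0K^2\Lambda$. Let $L_j$ be the average of the tangent functions $F(y)+\langle\nabla F(y),\cdot-y\rangle$ over the iterates $y$ of stage $j$. The definition of $\Gamma_j$ gives, on $W$,

$$0\le F-L_j\le\Gamma_j+2\Delta,\qquad|L_j-F(x^*)|\le\Gamma_j+\Delta.\tag{8}$$

*Bound for the stale aggregate.* Condition on the earlier stages. For $i\in I_{s,j}$ with $1\le j<s$, the function

$$a_i(x)=D_{f_i}(x,y_i^{j-1})-D_{f_i}(x,y_i^j)$$

is affine, has gradient $c_i$ of norm at most $2$, and is bounded by $2$ on $W$. By (8), its conditional absolute mean is at most $\Gamma_j+\Gamma_{j-1}+4\Delta(x)$. The centered average of these functions has gradient $\zeta_j$.

Apply Lemma 3 with $\psi(y)=\pm y$ and $\theta_j=2^{j-s}/(100K)$, and evaluate the result at two points. Summing over $j$ gives, for all $x,x'\in W$,

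$$|\langle\zeta,x-x'\rangle|\le\omega+\frac{\Delta(x)+\Delta(x')}{10},\tag{9}$$

where

$$\omega=\|\zeta_0\|+2\sum_{j=1}^{s-1}\Big(\theta_j(\Gamma_j+\Gamma_{j-1})+\frac{R_j}{|I_{s,j}|}\Big),\qquad\mathbb ER_j\lesssim\frac\Lambda{\theta_j}.$$

We have $\theta_j|I_{s,j}|=\sqrt{bn_s}/(100K)$. The induction hypothesis therefore gives, for large $C_0$,

$$\sqrt{n_s}\,\mathbb E\omega\le\sqrt2+0.3+O(K^2\Lambda/\sqrt b)\le2 .$$

*Bound for the search.* Condition also on $g_s$, and now let $a_t(x)=\langle v_t,x_t-x\rangle$. Lemma 2, together with Lemma 3 for $\psi=\phi$ and $\theta=1/100$, gives

$$\sum_t\mathbb E_ta_t(x)\le\frac1{50}\sum_t\mathbb E_t|a_t(x)|+R\qquad\text{for all }x\in W,\tag{10}$$

where $R\ge0$ and $\mathbb ER\lesssim\Lambda\,\mathbb EV$. Since $\|c_i\|\le2$, we have $\mathbb E\|\zeta\|^2\le6/b\le1$ and hence $\mathbb EV\le4$. For large $C_0$, it follows that $\mathbb ER/T_s\le1/\sqrt{n_s}$.

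Write $f$ and $y$ for the record and snapshot point used at iteration $t$. Expanding the Bregman divergences shows that

$$a_t(x)=\langle\zeta,x_t-x\rangle+L_{s-1}(x_t)-L_{s-1}(x)+D_f(x,x_t)+D_f(x_t,y)-D_f(x,y).$$

The divergences are nonnegative, and $D_F(x,x_t)\le\Delta(x)+\langle\nabla F(x_t),x_t-x\rangle$. By (8),

$$\mathbb E_t|a_t(x)|\le|\langle\zeta,x_t-x\rangle|+\langle\nabla F(x_t),x_t-x\rangle+4\Gamma_{s-1}+3\Delta(x_t)+4\Delta(x).$$

Insert this bound and (9) into (10), recalling that $\mathbb E_ta_t(x)=\langle\nabla F(x_t)+\zeta,x_t-x\rangle$. Using $\bar\Delta_s\le\Gamma_s$ and $p_s\le\Gamma_s+\Delta$ on the right side, we obtain

$$p_s(x)\le1.02\,\omega+0.182\,\Gamma_s+0.202\,\Delta(x)+0.08\,\Gamma_{s-1}+R/T_s .$$

Subtract $\Delta(x)$, take the supremum and rearrange:

$$\Gamma_s\le1.25\,\omega+0.1\,\Gamma_{s-1}+1.25\,R/T_s .$$

Thus $\sqrt{n_s}\,\mathbb E\Gamma_s\le2.5+1+1.25<5$. ∎

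### D. Lower bounds

Auxiliary symbols in this part are independent of those used for AGU.

**Proof of Theorem 2.** Let $C_1=129600$ and set

$$M=\min\Big\{\Big\lfloor\frac d{r+1}\Big\rfloor,\Big\lfloor\frac nk\Big\rfloor\Big\},\qquad B=\min\{\beta,\sqrt M\},\qquad a=\frac1{3\sqrt M},\qquad\lambda=\frac B{81M},$$

$$\gamma=\frac{kM}{50n},\qquad p=\frac\gamma{B\sqrt{rM}},\qquad\tau=\frac{C_1\alpha\sqrt{rM}}\gamma .$$

Then $M\ge\min\{d/(4r),n/(2k)\}\ge m/(4r)$, $\gamma\le1/50$ and $p\le pB^2\le1$. Moreover,

$$\tau=\frac{50C_1n\alpha}{k}\sqrt{\frac rM}\le50C_1\max\Big\{\frac{2rn\alpha}{k\sqrt d},\ \sqrt{\frac{2rn\alpha^2}k}\Big\}\le\frac12,$$

because $k\ge Crk_*$ with $C$ large.

*Step 1: the losses.* Use $M(r+1)$ coordinates, divided into gadgets $x_e=(u_e,v_e)\in\mathbb R^r\times\mathbb R$. Let

$$X=[-a/\sqrt r,a/\sqrt r]^r\times[-a,a],\qquad W=X^M .$$

Any remaining coordinates are zero in $W$ and ignored by the losses. The diameter of $W$ is $2a\sqrt{2M}<1$.

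Gadget $e$ has a key $w_e\in\{\pm1\}^r$ and a secret $s_e\in\{\pm1\}$. Put $t_e=\langle w_e,u_e\rangle/(a\sqrt r)$ and $y_e=v_e/a$. Both lie in $[-1,1]$ on $W$. Define

$$K_{e,0}=2X,\qquad K_{e,\sigma}=2X\cap\{t_e-\sigma y_e/8\le1/2\}\quad(\sigma=\pm1).$$

Let $H(z)=4z^2$ on $[0,1/8]$ and $H(z)=z-1/16$ for $z\ge1/8$. A record is specified by a signed coordinate vector $\xi$ in the $u$-coordinates and labels $A_e\in\{0,\pm1\}$, at most $2pM+1$ of which are nonzero. Its loss is

$$f(x)=-\frac12\langle\xi,x\rangle+\lambda\sum_{e=1}^MH\Big(\frac{\sqrt{65}}{8a}\operatorname{dist}(x_e,K_{e,A_e})\Big).$$

Each summand is a multiple of a Moreau envelope of a distance function. It is convex, and including the factor $\lambda$, its smoothness is at most $9\lambda/a^2=B$. The summands act on disjoint coordinates, so $f$ is convex and $\beta$-smooth.

On $W$, a gadget with label $0$ contributes no gradient. Every other gadget contributes a gradient of norm at most $\lambda\sqrt{65}/(8a)\le B/(26\sqrt M)$. Hence, on $W$,

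$$\|\nabla f\|\le\frac12+\frac1{26}\sqrt{2pB^2+B^2/M}\le1,$$

and Assumption 1 holds.

For $x_e\in X$, the violation $t_e-\sigma y_e/8-1/2$ is at most $5/8$. Projecting onto the corresponding halfspace moves each $u$-coordinate by at most $a/\sqrt r$ and $v_e$ by at most $a$, so the projection stays in $2X$. Consequently, on $W$, the summand with label $\sigma\ne0$ equals

$$\lambda H\big((t_e-\sigma y_e/8-1/2)_+\big).$$

*Step 2: the distribution $P$.* Choose a coordinate $(e,j)$ uniformly. Let $\xi$ be its unit vector, multiplied by $w_{e,j}$ with probability $(1+\gamma)/2$ and by $-w_{e,j}$ otherwise.

Independently, activate each gadget with probability $p$, conditioned on there being at most $2pM+1$ active gadgets. Inactive gadgets have label $0$. Active gadgets independently receive label $s_e$ with probability $(1+\tau)/2$ and $-s_e$ otherwise.

Given the other labels, a gadget is active with probability either $0$ or $p$. Together with Markov's inequality, this shows that its marginal activation probability $p'$ lies in $[p/2,p]$.

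*Step 3: an accurate model recovers most secrets.* On $W$, the risk $F$ is a sum over gadgets. We have $H(z_+)\ge z-1/16$, with equality for $z\ge1/8$. The term of gadget $e$ is therefore at least

$$-\frac{pB}{6M}\,t_e+p'\lambda\Big(t_e-\frac{\tau s_ey_e}8-\frac9{16}\Big),$$

with equality when $t_e=1$. The coefficient of $t_e$ is negative, so the minimum is attained at $t_e=s_ey_e=1$. It follows that

$$\Delta(x)\ge\frac{p\lambda\tau}{16}\sum_e(1-s_ey_e)\ge\frac{100\alpha}M\,\#\{e:s_ev_e\le0\}.\tag{11}$$

*Step 4: masking one key.* Draw the keys, the secrets and an index $e^*$ independently and uniformly. Generate $n$ records independently as follows.

- With probability $M/(M+\gamma)$, draw the record from $P$.
- Otherwise *mark* it. Draw its labels as before, and let $\xi$ be $-w_{e^*,j}$ times the unit vector of $(e^*,j)$, with $j$ uniform.

Each sign of each coordinate $(e^*,j)$ now has probability $(1+\gamma)/(2r(M+\gamma))$. Thus the joint law of the vectors $\xi$ and the labels does not depend on $w_{e^*}$. The marks are not shown to Train.

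The expected number of marks is at most $k/50$, so there are at most $k$ marks with probability at least $0.98$. In that case, delete the marked records and enough of the first unmarked records to reach $k$. Otherwise delete the first $k$ records.

Call a model *wrong* if $s_{e^*}v_{e^*}\le0$. Given the keys, the secrets and a set of at most $k$ marks, the retained records are i.i.d. from $P$ and independent of $e^*$. By (11), the retrained model is then wrong with probability at most $0.01$. Apply the unlearning guarantee to each fixed instance and average. The model returned by Delete is wrong with probability at most

$$0.02+0.01\exp(1)+0.1<0.15.\tag{12}$$

*Step 5: training does not see the masked secret.* Consider a simulated run with the same instance and coins.

- Train is answered as if every label of gadget $e^*$ were $0$, and is allowed at most $20Q_0$ calls.
- Delete receives the true answers, and is allowed at most $20Q(k)$ calls.

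If a limit is exceeded or the run does not terminate, its output is $0$.

The simulated training queries are independent of $w_{e^*}$. For any such query, project its $e^*$-component onto $2X$. By Hoeffding's inequality, the projection has $t_{e^*}>1/4$ with probability at most $\exp(-r/128)$.

If instead $t_{e^*}\le1/4$, the projection lies in both $K_{e^*,1}$ and $K_{e^*,-1}$, because $|y_{e^*}|\le2$. It is then the projection onto all three sets $K_{e^*,\sigma}$. In that case the simulated value and gradient equal the true ones.

By Markov's inequality, the real run exceeds each limit with probability at most $1/20$. The two runs therefore differ with probability at most

$$0.1+20Q_0\exp(-r/128)\le0.11 .$$

By (12), the simulated output is wrong with probability at most $0.26$.

*Step 6: learning the secret takes many calls.* Condition on all randomness except $s_{e^*}$ and the $n$ labels of gadget $e^*$. The secret remains uniform. Given the secret, these labels are independent. Each is either identically zero or takes the values $0,\ s_{e^*},\ -s_{e^*}$ with probabilities $1-p,\ p(1+\tau)/2,\ p(1-\tau)/2$.

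The relative entropy between the laws of one label under the two secrets is at most

$$p\tau\ln\frac{1+\tau}{1-\tau}\le4p\tau^2 .$$

The simulated output is determined by at most $20Q(k)$ adaptively chosen labels. By the chain rule and Pinsker's inequality, it is wrong with probability at least $\frac12\big(1-\sqrt{40Q(k)p\tau^2}\big)$. Comparing this with Step 5 gives

$$Q(k)\ge\frac1{200p\tau^2}=\frac{kB\sqrt M}{10^4C_1^2\,n\alpha^2\sqrt r}\gtrsim r^{-3/2}Q^*(k),$$

where the last step uses $M\ge m/(4r)$. ∎

**Proof of Theorem 3.** Let $k_0=Crk_*$ be the threshold in Theorem 2. That theorem covers $k\ge k_0$.

For $k<k_0$, put $L=\lceil k_0/k\rceil$ and $k'=Lk\in[k_0,2k_0]$. Since $d\ge r$, we have $k_0/n\le C(\sqrt r\alpha+r\alpha^2)$. Thus $k'\le n/2$ when $\alpha\le c/\sqrt r$ with $c$ small.

Delete a batch of size $k'$ in $L$ parts of size $k$. By exactness, each intermediate state has the law of a freshly trained one. The combined procedure is therefore exact and costs at most $LQ(k)$. Theorem 2 gives

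$$LQ(k)\gtrsim r^{-3/2}Q^*(k').$$

Finally,

$$\frac n{k'}\gtrsim\frac1r\min\Big\{\frac{\sqrt d}\alpha,\frac1{\alpha^2}\Big\}\ge\frac1r\min\Big\{d,\frac1{\alpha^2}\Big\}.$$

Replacing $k$ by $k'$ thus reduces $m$ by a factor of at most $O(r)$. Hence $Q^*(k')\gtrsim LQ^*(k)/r$, and $Q(k)\gtrsim r^{-5/2}Q^*(k)$. ∎
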